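\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\def\E{\mathrm{E}}
\def\R{\mathbb{R}}
\def\bzero{\boldsymbol{0}}
\def\ba{\boldsymbol{a}}
\def\bb{\boldsymbol{b}}
\def\bc{\boldsymbol{c}}
\def\bd{\boldsymbol{d}}
\def\bg{\boldsymbol{g}}
\def\bw{\boldsymbol{w}}
\def\bx{\boldsymbol{x}}
\def\bX{\boldsymbol{X}}
\def\bA{\mathbf{A}}
\def\bI{\mathbf{I}}
\def\bP{\mathbf{P}}
\def\btheta{\boldsymbol{\theta}}
\def\bgamma{\boldsymbol{\gamma}}
\def\bphi{\boldsymbol{\phi}}
\def\brho{\boldsymbol{\rho}}
\def\bDelta{\boldsymbol{\Delta}}
\def\bSigma{\boldsymbol{\Sigma}}
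\def\bOmega{\boldsymbol{\Omega}}
\def\bTheta{\boldsymbol{\Theta}}

\begin{document}

\title{A Short Proof of the Triple Lasso Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the asymptotic linear representation that Chetverikov, S{\o}rensen, and Tsyvinski obtained for the triple Lasso estimator. Centering one factor of the second-order correction turns the triple Lasso score into a double Lasso score with an updated first stage, minus a double sum that can be bounded by elementary moment calculations. One argument covers both the numerator and the denominator of the estimator, and no spectral-norm concentration inequality is needed. The proof works under the original assumptions and removes the factor $s_{\bgamma}^{1/4}$ from the first remainder term, where $s_{\bgamma}$ is the sparsity index of the first stage.
\end{abstract}

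\section{Introduction}

When a regression has many controls, the accuracy of double Lasso inference on a single coefficient is limited by the product of two regularization errors, one from the outcome equation and one from the treatment equation \citep{BCH14,CCDDHNR18}. The triple Lasso estimator of \citet{CST26}, abbreviated as CST below, subtracts an estimate of this product. Their main result, Theorem 2.1, is an asymptotic linear representation with three explicit remainder terms. Its proof expands the numerator and the denominator of the estimator into eight terms each, splits several of them further, and bounds them with seven auxiliary lemmas. Three of these lemmas rest on a matrix law of large numbers of the \citet{R99} type.

In this paper, we prove the theorem with three terms and one auxiliary lemma. Two observations make this possible. First, the correction is a product of two sample averages, and it is enough to center one of them, leaving the fitted residuals unexpanded. The bias then cancels by algebra, and the Gram matrix of the evaluation sample never appears. Second, the sparsified node-wise Lasso matrix times the population Gram matrix is bounded as an operator on $\ell_1$. This bounds the eigenvalues of the covariance matrix of the centered factor, which is what the variance calculation requires. As a by-product, the first remainder term of CST shrinks by the factor $s_{\bgamma}^{1/4}$. The only probabilistic tools are the inequalities of Markov and Hoeffding and the central limit theorem.

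Our argument draws on three lines of earlier work. First, the estimator, the assumptions, and the theorem are due to CST, and our routine bounds on the preliminary estimators parallel theirs, although we prove everything we use. The first of our three terms is treated by the usual cross-fitting argument of \citet{CCDDHNR18}. Second, computing the bias and variance of a pairwise correction conditionally on a training sample is standard for higher-order influence functions; see \citet{RLTV08} and \citet{LMR20}. The closest recent paper is \citet{CS26}, whose Theorem 1 interprets such a correction as an update of a nuisance estimator and whose Proposition 2 gives the exact remaining bias; see also \citet{ET26}. Our decomposition is a version of the same idea. Those results concern sums over distinct pairs, whereas the triple Lasso keeps the diagonal, as \citet{CS26} point out. To reach the theorem of CST, one must also control the variance produced by their asymmetric, row-sparsified matrix, and we know of no earlier proof of that theorem other than the original one. Third, the separate treatment of diagonal terms is familiar from jackknife instrumental variables \citep{AIK99}, and the index count for the off-diagonal terms goes back to \citet{H48}.

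Section \ref{sec: main} describes the estimator, derives the decomposition, and states the theorem. Appendix \ref{sec: proof} proves the theorem, and Appendix \ref{sec: aux} proves the auxiliary lemma.

\subsection*{Notation}
We write $[p]:=\{1,\dots,p\}$ and $\E_I[f_i]:=|I|^{-1}\sum_{i\in I}f_i$. For $T\subset[p]$, the diagonal matrix $\bI_T$ has ones in the positions in $T$ and zeros elsewhere, $\bI_p:=\bI_{[p]}$, and $\bx_T:=\bI_T\bx$. For a matrix $\bA$, the largest absolute entry is $\|\bA\|_{\max}$, the largest $\ell_1$ norm of a row is $\|\bA\|_\infty$, and $\lambda_{\max,t}(\bA)$ is the maximum of $\bx^\top\bA\bx$ over unit vectors with at most $t$ non-zero entries. The relations $a_n\lesssim b_n$ and $V_n\lesssim_P R_n$ mean $a_n=O(b_n)$ and $V_n=O_P(1)R_n$.

\section{Triple Lasso Estimator}\label{sec: main}

This section rewrites the estimator in a form suited to moment calculations and then states the result. The assumptions are numbered as in CST.

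\subsection{Model, Estimation, and a Three-Term Decomposition}

We observe $n$ independent copies $(\bX_i,D_i,Y_i)$ of $(\bX,D,Y)\in\R^p\times\R\times\R$, where $p\geq2$ and
\[
Y=D\beta_0+\bX^\top\btheta_0+\varepsilon,\quad \E[\varepsilon\mid D,\bX]=0,
\qquad
D=\bX^\top\bgamma_0+\nu,\quad \E[\nu\bX]=\bzero.
\]
The target $\beta_0$ is a fixed number (a bounded sequence would do), while $p$ and the distribution of the data may change with $n$. Let $\bphi_0:=\btheta_0+\beta_0\bgamma_0$, $\bSigma:=\E[\bX\bX^\top]$, and $\|\bx\|_{\bSigma}:=(\bx^\top\bSigma\bx)^{1/2}$.

Fix $K\geq2$ and partition $[n]$, independently of the data, into folds $I(1),\dots,I(K)$ of nearly equal size, which we take to mean $|I(k)|=n/K+O(\sqrt n)$. From the observations in $I(-k):=[n]\setminus I(k)$, compute estimators $\widehat\bgamma_k$, $\widehat\bphi_k$, and $\widetilde\bTheta_k$ of $\bgamma_0$, $\bphi_0$, and $\bSigma^{-1}$, and a set $\widehat T_k\subset[p]$ containing the support of $\widehat\bgamma_k$. CST use the Lasso and the node-wise Lasso, but only the properties listed in the next subsection matter. Put $\widehat\bTheta_k:=\bI_{\widehat T_k}\widetilde\bTheta_k$.

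When working within one fold, we drop $k$ and write $I:=I(k)$, $m:=|I|$, and $T:=\widehat T_k$. Let $v_i:=D_i-\bX_i^\top\widehat\bgamma$ and, for any variable $u$, define
\[
M(u):=\E_I[u_iv_i]-\E_I[u_i\bX_i^\top]\,\widehat\bTheta\,\E_I[\bX_iv_i].
\]
The triple Lasso estimator is $\widehat\beta^{TL}:=K^{-1}\sum_{k=1}^K\widehat\beta_k$, where $\widehat\beta_k:=M(Y-\bX^\top\widehat\bphi)/M(v)$.

Denote the estimation errors by $\ba:=\btheta_0-(\widehat\bphi-\beta_0\widehat\bgamma)$ and $\bb:=\bgamma_0-\widehat\bgamma$. Then $v=\nu+\bX^\top\bb$ and $Y-\bX^\top\widehat\bphi-\beta_0v=\varepsilon+\bX^\top\ba$. Since $M$ is linear,
\begin{equation}\label{eq: ratio}
\widehat\beta_k-\beta_0=\frac{M(\varepsilon+\bX^\top\ba)}{M(\nu+\bX^\top\bb)}.
\end{equation}
Next, define
\[
\bP:=\widehat\bTheta\bSigma,\qquad \bd:=\bb-\bP\bb,\qquad \bw_i:=\widehat\bTheta\bX_iv_i-\bP\bb.
\]
Given the observations in $I(-k)$, the vectors $\bw_i$, $i\in I$, are independent, have mean zero because $\E[\nu\bX]=\bzero$, and are supported on $T$. Substituting $\widehat\bTheta\,\E_I[\bX_iv_i]=\bP\bb+\E_I[\bw_i]$ into the definition of $M$ gives
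\begin{equation}\label{eq: decomposition}
M(u)=\underbrace{\E_I[u_i(\nu_i+\bX_i^\top\bd)]}_{M_1}
-\underbrace{\frac1m\E_I[u_i\bX_i^\top\bw_i]}_{M_2}
-\underbrace{\frac1{m^2}\sum_{i,j\in I,\ i\neq j}u_i\bX_i^\top\bw_j}_{M_3}.
\end{equation}
Here $M_1$ is the double Lasso score with the first-stage error $\bb$ replaced by $\bd$. The terms $M_2$ and $M_3$ are the sampling noise incurred in making this replacement.

\subsection{Asymptotic Theory}

The conditions below are those of CST. Each condition involving $k$ is imposed for all $k\in[K]$.

\begin{assumption}\label{as: moments}
$\E[\varepsilon^4]+\E[\nu^4]\lesssim1$ and $1/\E[\nu^2]\lesssim1$.
\end{assumption}

\begin{assumption}\label{as: bounded}
Almost surely, $\E[\varepsilon^2\mid\bX]$, $\E[\nu^2\mid\bX]$, and $\|\bX\|_\infty$ are at most a constant $C$.
\end{assumption}

\begin{assumption}\label{as: folds}
$n\lesssim|I(k)|$.
\end{assumption}

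\begin{assumption}\label{as: sparsity}
For some non-random integers $s_{\bgamma},s_{\btheta}\geq1$ and vectors $\bar\bgamma_0,\bar\btheta_0\in\R^p$, all possibly depending on $n$, the following hold with $s_{\bphi}:=s_{\btheta}+s_{\bgamma}$ and $\bar\bphi_0:=\bar\btheta_0+\beta_0\bar\bgamma_0$:
\begin{enumerate}
\item[(1)] $\|\bar\bgamma_0\|_0\leq s_{\bgamma}$ and $\|\bar\btheta_0\|_0\leq s_{\btheta}$;
\item[(2)] $\|\bgamma_0-\bar\bgamma_0\|_2^2+\|\bgamma_0-\bar\bgamma_0\|_{\bSigma}^2\lesssim s_{\bgamma}/n$ and $\|\bgamma_0-\bar\bgamma_0\|_1^2\lesssim s_{\bgamma}^2/n$, and likewise for $\btheta$;
\item[(3)] $\|\widehat\bgamma_k-\bar\bgamma_0\|_2^2\lesssim_P s_{\bgamma}\log p/n$ and $\|\widehat\bgamma_k-\bar\bgamma_0\|_1^2\lesssim_P s_{\bgamma}^2\log p/n$, and likewise for $\bphi$;
\item[(4)] $\|\widehat\bgamma_k\|_0\lesssim_P s_{\bgamma}$ and $\|\widehat\bphi_k\|_0\lesssim_P s_{\bphi}$;
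\item[(5)] $\lambda_{\max,s_{\bphi}\ell_n}(\bSigma)\lesssim1$ for some $\ell_n\to\infty$;
\item[(6)] $|\widehat T_k|\lesssim_P s_{\bgamma}$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as: nodewise}
$\|\widetilde\bTheta_k\E_{I(-k)}[\bX_i\bX_i^\top]-\bI_p\|_{\max}^2\lesssim_P\log p/n$ and $\|\widetilde\bTheta_k\|_\infty\lesssim_P1$.
\end{assumption}

\begin{assumption}\label{as: growth}
(1) $\sqrt{s_{\bgamma}}s_{\bphi}\log p=o(n)$; (2) $s_{\bgamma}^3s_{\bphi}(\log p)^3=o(n^2)$.
\end{assumption}

We can now state the result, which is proved in the Appendix. Its second claim has a fixed limit $N(0,V)$, and for that claim alone the distribution of $(\varepsilon,\nu)$ is understood not to change with $n$. Remark \ref{rem: conventions} covers the case where it does.

\begin{thm}\label{thm: main}
Under Assumptions \ref{as: moments}--\ref{as: growth},
\begin{equation}\label{eq: representation}
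\sqrt n(\widehat\beta^{TL}-\beta_0)=\frac1{\sqrt n}\sum_{i=1}^n\frac{\varepsilon_i\nu_i}{\E[\nu^2]}+O_P(r)+O_P(R_2)+O_P(R_3),
\end{equation}
where
\begin{gather*}
r:=\sqrt{\frac{s_{\bphi}\log p}{n}},\qquad
R_2:=\frac{s_{\bgamma}^{3/2}\sqrt{s_{\bphi}}(\log p)^{3/2}}{n},\\
R_3:=\sqrt{s_{\bphi}\log p}\left(\frac1K\sum_{k=1}^K\|\bar\bgamma_0-\bar\bgamma_{0,\widehat T_k}\|_2+\|\bgamma_0-\bar\bgamma_0\|_{\bSigma}+\|\bgamma_0-\bar\bgamma_0\|_2\right).
\end{gather*}
If $R_3=o_P(1)$, then $\sqrt n(\widehat\beta^{TL}-\beta_0)\to_d N(0,V)$ with $V:=\E[(\varepsilon\nu)^2]/(\E[\nu^2])^2$.
\end{thm}

Theorem 2.1 of CST is the same statement with $R_1:=s_{\bgamma}^{1/4}r$ in place of $r$. It follows because $r\leq R_1$.

\begin{rem}
Our proof of \eqref{eq: representation} uses Assumption \ref{as: growth} only through $r\to0$ and $s_{\bgamma}^2\log p\lesssim n$. Part (1) of that assumption can therefore be weakened to $s_{\bphi}\log p=o(n)$ in both claims. This admits, for example, $p=n$, $s_{\bgamma}\asymp n^{1/4}$, and $s_{\bphi}\asymp n^{9/10}$, for which $R_1\to\infty$. The gain comes from the last paragraph of Appendix \ref{sec: aux}, where the eigenvalues of $\widehat\bTheta\bSigma\widehat\bTheta^\top$ are shown to be $O_P(1)$. The corresponding bound in CST is $O_P(\sqrt{s_{\bgamma}})$.
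\qed
\end{rem}

\begin{rem}\label{rem: conventions}
We have made precise two conventions that CST leave informal, and neither can simply be dropped. The first concerns the folds. For any folds satisfying Assumption \ref{as: folds}, our proof gives \eqref{eq: representation} with one more term $O_P(\delta_n)$, where $\delta_n:=\max_k||I(k)|/n-1/K|$. Thus the representation of CST holds whenever $\delta_n\lesssim_P R_1+R_2+R_3$, and normality needs only $\delta_n\to0$. The extra term, displayed in \eqref{eq: folds}, comes from weighting unequal folds equally and has variance at least $V\delta_n^2$.

The second concerns the limit. If the distribution of $(\varepsilon,\nu)$ changes with $n$, the second claim holds with the same proof, provided that $V=V_n$ converges and $\varepsilon\nu$ satisfies Lindeberg's condition. To see that some such condition is needed, let $p=2$ and $\beta_0=0$, let all nuisance vectors, their approximations, and their estimators be zero, and let $\widehat T_k=\emptyset$ and $\widetilde\bTheta_k=\bI_p$. Take $(\varepsilon,\nu)=Q(\sigma_1,\sigma_2)$, where $X_1,X_2,\sigma_1,\sigma_2$ are independent random signs and, independently, $Q=\sqrt n$ with probability $n^{-2}$ and $Q=1$ otherwise. All assumptions hold, $R_3=0$, and $V_n\to2$. Yet all $Q_i$ equal one with probability tending to one, so the limit is $N(0,1)$.
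\qed
\end{rem}

\appendix
\part*{Appendix}

Throughout, $s:=s_{\bgamma}$ and $\lambda:=\sqrt{\log p/n}$. Since $1\leq s\leq s_{\bphi}$ and $p\geq2$, we have $(s\lambda)^4\lesssim s^3s_{\bphi}(\log p)^3/n^2$, and Assumption \ref{as: growth} gives
\begin{equation}\label{eq: rates}
s/\sqrt n\lesssim s\lambda\lesssim1,\qquad 1/\sqrt n\leq\sqrt{s/n}\lesssim r\to0.
\end{equation}
For a fixed fold, $\mathbb D$ denotes the partition together with the observations in $I(-k)$, and $\E_*:=\E[\,\cdot\mid\mathbb D]$. Variables without an observation index refer to a draw of $(\bX,D,Y)$ independent of $\mathbb D$. We apply Markov's inequality conditionally: if $\E_*[|W|^q]\lesssim_P t^q$ for some $q\geq1$ and some $\mathbb D$-measurable $t>0$, then $W\lesssim_P t$.

\section{Proof of the Main Result}\label{sec: proof}

\begin{proof}[Proof of Theorem \ref{thm: main}]
Fix $k\in[K]$, so that $m\asymp n$. In view of \eqref{eq: ratio}, let $u:=\xi+\bX^\top\bc$, where $(\xi,\bc)$ is either $(\varepsilon,\ba)$ or $(\nu,\bb)$. In both cases, $\E[\xi\bX]=\bzero$, $\E[\xi^2\mid\bX]\leq C$, $\E[\xi^4]\lesssim1$, and, by Lemma \ref{lem: training}(1), $\|\bc\|_{\bSigma}\lesssim_P r$. The first step shows that
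\begin{equation}\label{eq: master}
M(u)=\E_I[\xi_i\nu_i]-\frac1m\E_*[\xi\bX^\top\bw]+O_P\left(\frac r{\sqrt n}+r\|\bd\|_{\bSigma}\right),
\end{equation}
and the second step deduces the theorem.

\medskip
\noindent\textbf{Step 1.} We take the three terms of \eqref{eq: decomposition} in turn. For $M_1$, write
\[
u(\nu+\bX^\top\bd)-\xi\nu=\nu\bX^\top\bc+\xi\bX^\top\bd+(\bX^\top\bc)(\bX^\top\bd).
\]
Given $\mathbb D$, the first two summands have mean zero and variances at most $C\|\bc\|_{\bSigma}^2$ and $C\|\bd\|_{\bSigma}^2$, and the third has absolute mean at most $\|\bc\|_{\bSigma}\|\bd\|_{\bSigma}$. Since $1/\sqrt n\lesssim r$,
\[
M_1=\E_I[\xi_i\nu_i]+O_P(r/\sqrt n+r\|\bd\|_{\bSigma}).
\]

For $M_2$, Lemma \ref{lem: training}(3) gives $\E_*[(\bX^\top\bw)^4]\lesssim_P s^4$. By the Cauchy--Schwarz inequality, $\E_*[(\xi\bX^\top\bw)^2]\lesssim_P s^2$ and $\E_*[|(\bX^\top\bc)(\bX^\top\bw)|]\lesssim_P rs$. Hence, using \eqref{eq: rates},
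\[
M_2-\frac1m\E_*[\xi\bX^\top\bw]\lesssim_P\frac1n\left(\frac s{\sqrt n}+rs\right)\lesssim\frac r{\sqrt n}.
\]

For $M_3$, put $\bg_i:=u_i\bX_{i,T}$. As $\bw_j$ is supported on $T$, we have $M_3=m^{-2}\sum_{i\neq j}\bg_i^\top\bw_j$. Expand the square of this sum. Because $\E_*[\bw]=\bzero$, the product $(\bg_i^\top\bw_j)(\bg_{i'}^\top\bw_{j'})$ has conditional mean zero unless each of $j$ and $j'$ occurs twice among the four indices. This leaves at most $m^3$ products with $j=j'$ and $i\neq i'$, and at most $2m^2$ products with $\{i,j\}=\{i',j'\}$. Therefore, for any distinct $i,j\in I$,
\begin{align*}
\E_*[M_3^2]
&\overset{(i)}{\leq}\frac{\E_*[(\E_*[\bg]^\top\bw)^2]}{m}+\frac{2\E_*[(\bg_i^\top\bw_j)^2]}{m^2}\\
&\overset{(ii)}{\lesssim}_P\frac{\|\E_*[\bg]\|_2^2}{n}+\frac{\E_*[\|\bg\|_2^2]}{n^2}
\overset{(iii)}{\lesssim}_P\frac{r^2}n+\frac s{n^2}.
\end{align*}
Here (i) applies the Cauchy--Schwarz inequality to the second group of products, and (ii) is Lemma \ref{lem: training}(3) with $\bx=\E_*[\bg]$ and with $\bx=\bg_i$, which is independent of $\bw_j$ given $\mathbb D$. For (iii), note that $\E_*[\bg]=(\bSigma\bc)_T$, which is bounded in Lemma \ref{lem: training}(1), and that $\E_*[\|\bg\|_2^2]\leq C^2|T|\E_*[u^2]\lesssim_P s$. Since $s/n\lesssim r^2$, we get $M_3\lesssim_P r/\sqrt n$, and \eqref{eq: master} follows.

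\medskip
\noindent\textbf{Step 2.} Given $\mathbb D$, the vector $\bw$ is a function of $(D,\bX)$, so $\E_*[\varepsilon\bX^\top\bw]=0$. Also, $m^{-1}\E_*[\nu\bX^\top\bw]\lesssim_P s/n\lesssim r$ by the second-moment bound used for $M_2$, and $\E_I[\nu_i^2]=\E[\nu^2]+O_P(1/\sqrt n)$. Thus \eqref{eq: master} and Lemma \ref{lem: training}(2) yield
\[
\sqrt n\,M(\varepsilon+\bX^\top\ba)=\sqrt n\,\E_I[\varepsilon_i\nu_i]+O_P(r+R_2+R_3),
\qquad
M(\nu+\bX^\top\bb)=\E[\nu^2]+O_P(r).
\]
The variables $\zeta_i:=\varepsilon_i\nu_i/\E[\nu^2]$ have mean zero and variance $V\lesssim1$ by Assumption \ref{as: moments}, so $\sqrt n\,\E_I[\zeta_i]=O_P(1)$. Since $r\to0$ and $1/\E[\nu^2]\lesssim1$, taking the ratio in \eqref{eq: ratio} gives
\[
\sqrt n(\widehat\beta_k-\beta_0)=\sqrt n\,\E_{I(k)}[\zeta_i]+O_P(r+R_2+R_3).
\]
Averaging over $k$ proves \eqref{eq: representation}, because
\begin{equation}\label{eq: folds}
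\frac1K\sum_{k=1}^K\sqrt n\,\E_{I(k)}[\zeta_i]-\frac1{\sqrt n}\sum_{i=1}^n\zeta_i
=\sum_{k=1}^K\left(\frac1K-\frac{|I(k)|}n\right)\sqrt n\,\E_{I(k)}[\zeta_i]
\end{equation}
is $O_P(1/\sqrt n)$. Finally, $r+R_2\to0$ by Assumption \ref{as: growth}, so the second claim follows from the central limit theorem and Slutsky's lemma.
\end{proof}

\section{Auxiliary Lemma}\label{sec: aux}

\begin{lem}\label{lem: training}
Under Assumptions \ref{as: bounded}--\ref{as: growth}, the following hold in each fold:
\begin{enumerate}
\item[(1)] $\|\bc\|_{\bSigma}+\|(\bSigma\bc)_T\|_2\lesssim_P r$ for $\bc\in\{\ba,\bb\}$;
\item[(2)] $\|\bd\|_{\bSigma}\lesssim_P1$ and $\sqrt n\,r\|\bd\|_{\bSigma}\lesssim_P R_2+R_3$;
\item[(3)] for some $\mathbb D$-measurable $L=O_P(1)$, we have $|\bX^\top\bw|\leq Ls(1+|\nu|)$ almost surely and $\E_*[(\bx^\top\bw)^2]\leq L\|\bx\|_2^2$ for all $\bx\in\R^p$.
\end{enumerate}
\end{lem}

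\begin{proof}[Proof of Lemma \ref{lem: training}]
(1) Let $S$ be the union of $T$ and the supports of $\bar\bgamma_0$, $\bar\btheta_0$, and $\widehat\bphi$. By Assumption \ref{as: sparsity}, $|S|\lesssim_P s_{\bphi}$, so $|S|\leq s_{\bphi}\ell_n$ with probability tending to one. Hence, for some $\kappa=O_P(1)$,
\begin{equation}\label{eq: sparse}
\|\bx\|_{\bSigma}\leq\kappa\|\bx\|_2\quad\text{for all $\bx$ supported on $S$}.
\end{equation}
Write
\[
\ba=(\btheta_0-\bar\btheta_0)+[\bar\bphi_0-\widehat\bphi-\beta_0(\bar\bgamma_0-\widehat\bgamma)],
\qquad
\bb=(\bgamma_0-\bar\bgamma_0)+[\bar\bgamma_0-\widehat\bgamma].
\]
The vectors in square brackets are supported on $S$, so \eqref{eq: sparse} and Assumption \ref{as: sparsity}(2)--(3) give $\|\bc\|_{\bSigma}\lesssim_P r$. For $\bx:=(\bSigma\bc)_T$, the Cauchy--Schwarz inequality gives $\|\bx\|_2^2=\bx^\top\bSigma\bc\leq\kappa\|\bx\|_2\|\bc\|_{\bSigma}$, so $\|\bx\|_2\lesssim_P r$ as well.

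\medskip
(2) Let $\widehat\bSigma:=\E_{I(-k)}[\bX_i\bX_i^\top]$. By the inequality of \citet{H63}, an average of $N$ independent variables with values in $[-B,B]$ deviates from its mean by more than $t$ with probability at most $2\exp(-Nt^2/(2B^2))$. A union bound over the $p^2$ entries thus gives $\|\widehat\bSigma-\bSigma\|_{\max}\lesssim_P\lambda$. The matrix $\bDelta:=\bP-\bI_T=\bI_T(\widetilde\bTheta\bSigma-\bI_p)$ has zero rows outside $T$, and by Assumption \ref{as: nodewise},
\[
\|\bDelta\|_{\max}\leq\|\widetilde\bTheta\widehat\bSigma-\bI_p\|_{\max}+\|\widetilde\bTheta\|_\infty\|\widehat\bSigma-\bSigma\|_{\max}\lesssim_P\lambda.
\]
Since $|T|\lesssim_P s$ and $s\lambda\lesssim1$, it follows that $\bP$ is bounded on $\ell_1$:
\begin{equation}\label{eq: l1}
\|\bP\bx\|_1\leq L_0\|\bx\|_1\quad\text{for all }\bx\in\R^p,\qquad L_0:=1+|T|\|\bDelta\|_{\max}=O_P(1).
\end{equation}
Assumption \ref{as: sparsity}(2)--(3) gives $\|\bb\|_1\lesssim_P s\lambda\lesssim1$, and so $\|\bd\|_{\bSigma}\leq C\|\bd\|_1\leq C(1+L_0)\|\bb\|_1\lesssim_P1$. Next, put $\brho:=\bgamma_0-\bar\bgamma_0$. Because $\widehat\bgamma$ is supported on $T$,
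\[
\bd=\bgamma_0-\bgamma_{0,T}-\bDelta\bb=\brho+[\bar\bgamma_0-\bar\bgamma_{0,T}-\brho_T-\bDelta\bb].
\]
The vector in square brackets is supported on $S$, and $\|\bDelta\bb\|_2\leq\sqrt{|T|}\|\bDelta\|_{\max}\|\bb\|_1\lesssim_P s^{3/2}\lambda^2$. By \eqref{eq: sparse},
\[
\|\bd\|_{\bSigma}\lesssim_P\|\brho\|_{\bSigma}+\|\bar\bgamma_0-\bar\bgamma_{0,T}\|_2+\|\brho\|_2+s^{3/2}\lambda^2.
\]
After multiplication by $\sqrt n\,r=\sqrt{s_{\bphi}\log p}$, the right-hand side is at most $KR_3+R_2$.

\medskip
(3) We have $|v|\leq|\nu|+C\|\bb\|_1$ with $\|\bb\|_1\lesssim_P1$. The first bound therefore follows from
\[
|\bX^\top\bw|\leq C\|\bw\|_1\leq C^2|T|\|\widetilde\bTheta\|_\infty|v|+CL_0\|\bb\|_1.
\]
For the second, bounding a variance by a second moment and conditioning on $\bX$ gives
\[
\E_*[(\bx^\top\bw)^2]\leq\E_*[v^2(\bx^\top\widehat\bTheta\bX)^2]\leq2(C+C^2\|\bb\|_1^2)\,\bx^\top\bOmega\bx,
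\qquad
\bOmega:=\widehat\bTheta\bSigma\widehat\bTheta^\top=\bP\widehat\bTheta^\top.
\]
By \eqref{eq: l1}, $\|\bOmega\bx\|_1\leq L_0\|\widehat\bTheta^\top\bx\|_1\leq L_0\|\widetilde\bTheta\|_\infty\|\bx\|_1$ for all $\bx$. Taking $\bx$ to be an eigenvector shows that every eigenvalue of the symmetric matrix $\bOmega$ is at most $L_0\|\widetilde\bTheta\|_\infty=O_P(1)$, which proves the second bound.
\end{proof}

\end{document}
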